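# Exact maximum dispersion in randomly perturbed dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dispersion problem asks for $s$ vertices of a weighted graph that span the largest total weight. Its dense case has approximation schemes but is NP-hard. We show that it can be solved exactly in expected polynomial time after a small random perturbation of the vertices. Suppose that the weights lie in $[0,K]$, that $s\ge\alpha n$, and that every vertex draws an independent uniform number which raises the weights of its edges at mean rate at least $\sigma$. Then a deterministic algorithm finds an optimal set, and even lists all locally optimal sets, in expected time $n^{O((K/\alpha\sigma)^2)}$. The graph that is perturbed is arbitrary. We prove similar results for metrics and for quadratic 0–1 programs. The exponent cannot be made independent of $\sigma$ unless Clique has a randomized fixed-parameter algorithm.

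*Keywords:* Dispersion problem; Exact algorithm; Smoothed analysis; Weak regularity

## 1. Introduction

Consider a set $V$ of $n$ vertices with symmetric weights $\omega(u,v)\ge0$, where loops and missing edges have weight 0. For $S\subseteq V$, let $\mathrm{disp}(S)$ be the total weight of the pairs inside $S$. Given $2\le s<n$, the dispersion problem asks for a set of $s$ vertices that maximizes $\mathrm{disp}$. With weights in $\{0,1\}$ this is the densest $s$-subgraph problem, which is approximated within $O(n^{1/4+\varepsilon})$ in [7]. For metric weights, half of the optimum is achieved in [12], and a quasi-polynomial approximation scheme is given in [1].

In the dense case the weights are bounded by a constant $K$ and the optimum is $\Omega(n^2)$, which forces $s=\Omega(n)$. Arora et al. [3] gave an approximation scheme with running time $n^{O(1/\varepsilon^2)}$. Czygrinow [9] used the regularity lemma to obtain additive error $\eta n^2$ in time $O(n^{2.4})$ for fixed $\eta$ and $K$; see also [10]. Later work on dense problems has sharpened the dependence on the error [6,16]. Exact solution remains NP-hard.

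We show that this hardness disappears under an arbitrarily small fixed amount of noise at the vertices, in the spirit of smoothed analysis [19]. Call a random weighted graph *$\sigma$-perturbed* if
$$\omega(u,v)=f_{uv}(\xi_u,\xi_v)\qquad(u\ne v),$$
where

- the $\xi_v$ are independent and uniform on $[0,1]$;
- the $f_{uv}$, one for each unordered pair, are random functions, independent of each other and of the $\xi_v$;
- each $f_{uv}$ is nondecreasing in both arguments, and $\mathbf E f_{uv}$ increases at rate at least $\sigma$ in each argument.

The distribution of $f_{uv}$ may be chosen by an adversary for each pair. Here are three examples.

(a) Take any weights $\omega_0$ and put $\omega(u,v)=\omega_0(u,v)+\sigma(\xi_u+\xi_v)$. In facility location terms, every site gets an access road of random length at most $\sigma$.

(b) Take any unweighted graph. Redraw each pair with probability $2\sigma$, making it an edge with probability $(\xi_u+\xi_v)/2$.

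(c) Join $u$ and $v$ with probability $W(\xi_u,\xi_v)$, where $W$ is symmetric and has partial derivatives at least $\sigma$.

A set is *locally optimal* if no exchange of one vertex for another increases its dispersion.

**Theorem 1.** *There is a deterministic algorithm which, given $K$, $s$ and a graph with weights in $[0,K]$, lists all locally optimal sets of size $s$, and hence finds an optimal one. If the graph is $\sigma$-perturbed, its expected running time is*
$$n^{O((Kn/\sigma s)^2)}.$$

This is polynomial when $K/\sigma$ is fixed and $s=\Omega(n)$. The algorithm is correct on every input, and it is not told $\sigma$ or the unperturbed graph. Time is counted in arithmetic operations and comparisons; for integer weights all numbers have polynomial length. The constant in the exponent is large, and we do not optimize it.

For metrics no bound on the weights is needed.

**Theorem 2.** *Let $\omega_0$ be a metric with average distance $\bar d$, and let $\omega$ be obtained as in* (a) *with $\sigma=\eta\bar d$, $0<\eta\le1$. Given $\omega_0$, $\eta$ and $\omega$, an optimal set of size $s$ for $\omega$ can be found in expected time $n^{O((n/\eta s)^2)}$.*

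The method also applies to dense quadratic programs with coefficients of arbitrary sign, that is, to ground states of dense Ising models in a weak random field. Here a local maximum is a point that cannot be improved by changing one coordinate.

**Theorem 3.** *Let $A_{uv}$ be fixed with $|A_{uv}|\le K$, and let the $b_v$ be independent with densities at most $1/(\sigma n)$, where $\sigma\le K$. All local maxima of $\sum_{u<v}A_{uv}x_ux_v+\sum_v b_vx_v$ on $\{0,1\}^n$ can be listed in expected time $n^{O((K/\sigma)^2)}$.*

*The order of this exponent is optimal for listing. For every power $k$ of 4 there are such instances with $(K/\sigma)^2=4k$, arbitrarily large $n$, and $\Omega_k(n^{k/2})$ local maxima in expectation.*

The aim of [9] was to take the accuracy out of the exponent of $n$. For exact solutions this is unlikely to be possible.

**Theorem 4.** *There is a randomized polynomial-time reduction from $k$-Clique in graphs on $p$ vertices to the dispersion problem with $s=n/2$ in unweighted $\sigma$-perturbed graphs, where $n=p^{O(1)}$ and $\sigma=1/(80\sqrt k)$.*

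Thus expected time $f(\sigma)n^{O(1)}$ would give a randomized fixed-parameter algorithm for Clique. An exponent $o(1/\sigma^2)$ would solve Clique in randomized time $f(k)p^{o(k)}$. It also matters that the noise is attached to vertices. As we note in Section 4, flipping all pairs independently with the same fixed probability below $1/2$ leaves the problem hard.

The closest exact result known to us is due to Bilu et al. [8]. They solve dense and metric MAX-CUT when every vertex prefers its side of an optimal cut by a constant fraction of its degree. No such gap is assumed here. The smoothed algorithms of [5,18] require a pseudo-polynomial algorithm, whereas dispersion is strongly NP-hard. Angel et al. [2] find one locally maximal cut of a complete graph with perturbed edge weights.

Our method is to iterate an approximation scheme. If the degree of every vertex into the optimal set is known up to $\delta$, then only the vertices whose degree is within $O(\delta)$ of a threshold are undecided. We run the scheme again on these vertices and halve $\delta$. Related ideas appear in the two-stage scheme of [13] and in margin-based learning [4].

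There are two obstacles. Each round multiplies the number of candidates by a polynomial, which by itself gives only $n^{O(\log n)}$. Moreover, the candidates depend on the noise, so it is not clear that few vertices are undecided. Lemma 8 is the key to both.

Section 2 contains two covering lemmas. The algorithm and its analysis are in Section 3, and the lower bounds are in Section 4.

## 2. Two covering lemmas

A *system* on $V$ consists of an integer $0\le s\le n$ and affine functions
$$g_v(z)=h_v+a_v\cdot z,\qquad a_v\in[-1,1]^V,\quad v\in V.$$
One should think of $g_v(x)$ as the degree of $v$ into the set $x$, minus a threshold. Let $\mathcal A$ consist of the vectors $a_v$ and the all-ones vector $\mathbf 1$. Put
$$\|z\|=\max_{a\in\mathcal A}|a\cdot z|,\qquad N(z,\rho)=|\{v:|g_v(z)|\le\rho\}|.$$
Distances refer to the seminorm $\|\cdot\|$ unless stated otherwise. Constants in $O(\cdot)$ are absolute.

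**Definition 5.** A point $x\in\{0,1\}^V$ is *$\delta$-stable* if $|\mathbf 1\cdot x-s|\le\delta$ and
$$x_v=1\ \text{ whenever } g_v(x)>\delta,\qquad x_v=0\ \text{ whenever } g_v(x)<-\delta.\tag{1}$$

A $\delta$-stable point is also $\delta'$-stable for every $\delta'\ge\delta$.

The first lemma is essentially known. It plays the role of exhaustive sampling in [3], and we prove it by the weak regularity argument of [10,20].

**Lemma 6.** *Let $Q$ be a subcube of $\{0,1\}^V$ with $m$ free coordinates, and let $\rho>0$. In time $\min\{2^m,n^{O(m^2/\rho^2)}\}\,n^{O(1)}$ one can construct $Y\subseteq Q$ such that every point of $Q$ is within distance $\rho$ of $Y$.*

**Proof.** We may always take $Y=Q$, so it suffices to obtain the second bound, for $m\ge1$.

Fix $x\in Q$ and start with $z$ at the centre of $Q$. While some $a\in\pm\mathcal A$ has $a\cdot(x-z)>\rho/2$, add $\rho a/(2m)$ to $z$ on the free coordinates and truncate them to $[0,1]$. The squared Euclidean distance from $z$ to $x$ is initially $m/4$. Each step decreases it by at least
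$$\frac{\rho^2}{2m}-\frac{\rho^2}{4m}=\frac{\rho^2}{4m}.$$
So after at most $m^2/\rho^2$ steps we have $\|x-z\|\le\rho/2$. Without knowing $x$, we can enumerate all of the at most $(2n+3)^{m^2/\rho^2}$ sequences of steps.

Round each resulting $z$ to a point $y\in Q$ with $\|y-z\|\le C\sqrt{m\ln n}$, where $C$ is an absolute constant. This takes polynomial time by the method of conditional expectations [17], applied for instance to $\sum_{a\in\mathcal A}(a\cdot(y-z))^{2\lceil\ln n\rceil}$ under independent rounding. If $C\sqrt{m\ln n}\le\rho/2$, let $Y$ consist of the rounded points. Otherwise $m\le4C^2(m^2/\rho^2)\ln n$, and $Y=Q$ meets the bound. $\square$

The second lemma says that a point with few undecided vertices at every scale can be guessed with inverse polynomial probability.

**Definition 7.** A vector $z\in[0,2]^V$ is *$(\Gamma,\delta)$-decisive* if it satisfies (1) and $N(z,\rho)\le\Gamma\rho$ for all $\rho\ge\delta$.

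**Lemma 8.** *For every system on at most $n$ vertices and every $\delta\ge1$ there is a random vector $Z$, generated from the functions $g_v$ and independent normal variables, with the following property. For every $\Gamma\ge1$, every $(\Gamma,\delta)$-decisive $z$ and every probability measure $\nu$ on $[-1,1]^V$, with probability at least $n^{-O(\Gamma^2)}$,*
$$\nu\{a:|a\cdot(Z-z)|>\delta/40\}\le n^{-2}.\tag{2}$$

**Proof.** A *$(\rho,\tau)$-step* from a point $p\in\mathbb R^V$ is defined as follows. Let $y_v=1$ if $g_v(p)>0$ and $y_v=0$ otherwise. Put
$$w_v=e^{-|g_v(p)|/\rho},\qquad w=\sum_v w_v.$$
Move to $y+\zeta$, where the $\zeta_v$ are independent centred normal variables with variances $\tau^2w_v/w$. For every $a\in[-1,1]^V$, the variance of $a\cdot\zeta$ is at most $\tau^2$.

Let $J=\lceil\log_2 2n\rceil$. Starting from $p=0$, make a $(\rho,\rho/2)$-step for each of $\rho=2^J\delta,\,2^{J-1}\delta,\dots,2\delta$. Then make a $(\delta,\delta/(120\sqrt{\ln n}))$-step. The final point is $Z$.

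Fix $z$ and $\nu$. Write $d_v=|g_v(p)-g_v(z)|$ and
$$\Phi_\rho(p)=\sum_v\exp\Big(\frac{d_v-|g_v(z)|}{\rho}\Big).$$
Call $p$ *$\rho$-close* if $\Phi_\rho(p)\le16\Gamma\rho$. For $\rho\ge\delta$,
$$\sum_v e^{-|g_v(z)|/\rho}=\int_0^\infty N(z,t\rho)e^{-t}\,dt\le\Gamma\rho\int_0^\infty\max(1,t)e^{-t}\,dt\le2\Gamma\rho.\tag{3}$$
At the starting point $d_v\le2n$, so this point is $2^J\delta$-close.

Consider a $(\rho,\tau)$-step from a $\rho$-close point $p$, where $\rho\ge\delta$. Since $|g_v(p)|\ge|g_v(z)|-d_v$, we have $w\le\Phi_\rho(p)$.

Suppose that $y_v\ne z_v$. By (1), either $g_v(p)g_v(z)\le0$ or $|g_v(z)|\le\delta$. In both cases $|g_v(p)|\le d_v-|g_v(z)|+2\rho$. Hence the sum of $1/w_v$ over these $v$ is at most $e^2\Phi_\rho(p)$, and
$$D:=\sum_v\frac{(z_v-y_v)^2}{\operatorname{Var}\zeta_v}\le\frac{4e^2\Phi_\rho(p)^2}{\tau^2}=O(\Gamma^2\rho^2/\tau^2).$$

We now shift the Gaussian measure, as in the proof of the dual Sudakov inequality [14]. Under the law of $y+\zeta$, the likelihood ratio of $z+\zeta$ to $y+\zeta$ has second moment $e^D$. By the Cauchy–Schwarz inequality, every Borel set $B$ satisfies
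$$\Pr(y+\zeta\in B)\ge e^{-D}\Pr(z+\zeta\in B)^2.\tag{4}$$

If $\tau=\rho/2\ge\delta$, then $\mathbf Ee^{|a_v\cdot\zeta|/\tau}\le2\sqrt e$ and (3) give $\mathbf E\Phi_\tau(z+\zeta)\le8\Gamma\tau$. So $z+\zeta$ is $\tau$-close with probability at least $1/2$. By (4), the new point is $\tau$-close with probability at least $e^{-O(\Gamma^2)}$. After $J$ steps we are therefore at a $\delta$-close point with probability at least $n^{-O(\Gamma^2)}$.

In the last step, every fixed $a\in[-1,1]^V$ satisfies
$$\Pr(|a\cdot\zeta|>\delta/40)\le2n^{-9/2}\le n^{-2}/2.$$
By Markov's inequality, (2) holds for $z+\zeta$ in place of $Z$ with probability at least $1/2$. In this step $D=O(\Gamma^2\ln n)$, so (4) completes the proof. $\square$

## 3. Algorithm

We first list the 1-stable points of a system. For $y\in\{0,1\}^V$, let $Q(y,\delta)$ be the subcube obtained by fixing $x_v=1$ when $g_v(y)>2\delta$ and $x_v=0$ when $g_v(y)<-2\delta$. It has $N(y,2\delta)$ free coordinates. By (1),
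$$x\text{ is }\delta\text{-stable and }\|x-y\|\le\delta\quad\Longrightarrow\quad x\in Q(y,\delta).\tag{5}$$

**Algorithm**

1. Let $\delta$ be the least power of two with $\delta\ge n$. Let $L_\delta$ consist of the indicator vector of $\{v:h_v>0\}$.
2. While $\delta>1$, do the following.
   - Apply Lemma 6 with $\rho=\delta/4$ to $Q(y,\delta)$ for every $y\in L_\delta$.
   - Of the points obtained, keep those that are $4\delta$-stable.
   - Let $L_{\delta/2}$ be a maximal subset of these with pairwise distances greater than $\delta/4$, and halve $\delta$.
3. Search $Q(y,1)$ for every $y\in L_1$, and output the 1-stable points found.

The initial point is $n$-stable. So every list $L_\delta$ consists of $8\delta$-stable points with pairwise distances greater than $\delta/2$.

**Lemma 9.** *The algorithm outputs every 1-stable point.*

**Proof.** Let $x$ be 1-stable. We claim that each $L_\delta$ contains a point $y$ with $\|x-y\|\le\delta$. This is clear initially.

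Given such a $y$, we have $x\in Q(y,\delta)$ by (5). So Lemma 6 produces $y'\in Q(y,\delta)$ with $\|x-y'\|\le\delta/4$, and then $\|y'-y\|\le2\delta$. If $g_v(y')>4\delta$, then $g_v(y)>2\delta$ and hence $y'_v=1$. Likewise $g_v(y')<-4\delta$ implies $y'_v=0$. Also $|\mathbf 1\cdot y'-s|\le1+\delta/4$.

Thus $y'$ is $4\delta$-stable, and by maximality it is within $\delta/4$ of $L_{\delta/2}$. This proves the claim, and (5) with $\delta=1$ gives the lemma. $\square$

To bound the running time, fix $\Gamma\ge1$. Let $\Delta\in\{1,2,4,\dots\}$ be least such that
$$N(x,\delta)\le\Gamma\delta\quad\text{for every power of two }\delta\ge\Delta\text{ and every }\delta\text{-stable }x.\tag{6}$$
It exists because $N(x,\delta)\le n$.

**Lemma 10.** *The running time is at most $n^{O(\Gamma^2)}2^{6\Gamma\Delta}$.*

**Proof.** Let $\rho\ge\Delta$ be a power of two. By (6), every $\rho$-stable point $x$ is $(2\Gamma,\rho)$-decisive. Apply Lemma 8 at scale $\rho$, with $\nu$ uniform on $\mathcal A$. Since $n^{-2}<1/(n+1)$, it gives
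$$\Pr(\|Z-x\|\le\rho/40)\ge n^{-O(\Gamma^2)}.$$
The vector $Z$ does not depend on $x$. Consequently, any family of $\rho$-stable points with pairwise distances greater than $\rho/20$ has at most $n^{O(\Gamma^2)}$ members.

Suppose that $8\delta\ge\Delta$. Then $|L_\delta|\le n^{O(\Gamma^2)}$. Each subcube $Q(y,\delta)$ with $y\in L_\delta$ has at most $N(y,8\delta)\le8\Gamma\delta$ free coordinates, so it is processed in time $n^{O(\Gamma^2)}$.

Suppose that $8\delta<\Delta$. Then the members of $L_\delta$ are $\Delta$-stable, and their subcubes have at most $\Gamma\Delta$ free coordinates. To count them, take a maximal family of $\Delta$-stable points with pairwise distances greater than $\Delta$. By (5), every $\Delta$-stable point lies in $Q(y,\Delta)$ for some $y$ in this family. By (6) there are therefore at most $n^{O(\Gamma^2)}2^{2\Gamma\Delta}$ such points.

Hence each of the $O(\log n)$ rounds, including step 3, generates at most $n^{O(\Gamma^2)}2^{3\Gamma\Delta}$ points. Comparing all pairs of them gives the stated bound. $\square$

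Next we describe the randomness that is needed. For $T\subset V$, let $g_v^T$ be the restriction of $g_v$ to the vectors that vanish on $T$.

**Definition 11.** Let $\beta\ge1$. A random system with fixed $V$ and $s$ is *$\beta$-spread* if there are numbers $\phi_v\ge0$ with $\sum_v\phi_v\le\beta$ and, for every $T\subset V$, a random variable $X_T$ with the following properties.

1. $X_T$ determines $g_v^T$ for all $v\notin T$.
2. Given $X_T$, the functions $g_v^T$ with $v\in T$ are independent.
3. Given any value of $X_T$, we have $\Pr(|g_v(z)|\le\delta)\le\phi_v\delta$ for all $v\in T$, all $\delta\ge1$, and all $z\in[0,2]^V$ that vanish on $T$ and satisfy $|\mathbf 1\cdot z-s|\le\delta$.

Condition 3 concerns a vector $z$ chosen without seeing the vertices of $T$, whereas stable points depend on the whole system. Lemma 8 lets us guess a stable point without looking at $T$. This resembles the sample compression arguments of [15].

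**Lemma 12.** *On a $\beta$-spread system the expected running time is $n^{O(\beta^2)}$.*

**Proof.** Take $\Gamma=2^{30}\lceil\beta\rceil$. Fix a power of two $\delta\ge4\Gamma\ln(4n)$, and put $t=\Gamma\delta/2$. We shall prove that
$$\Pr(\Delta=2\delta)\le n^{O(\Gamma^2)}2^{-25t}.\tag{7}$$
This suffices. Indeed, by Lemma 10 the running time is at most $n^{O(\Gamma^2)}2^{24t}$ when $\Delta=2\delta$, and it is $n^{O(\Gamma^2)}$ when $\Delta<8\Gamma\ln(4n)$.

We may assume that $2t<n$, since otherwise $\Delta\le\delta$. For each $T$ of size $t$, apply Lemma 8 at scale $2\delta$ to the functions $g_v^T$, $v\notin T$, regarded as a system on $V\setminus T$. Let $Z_T$ be the resulting vector, extended by zeros on $T$. For a fixed vector $p$ vanishing on $T$, write
$$\pi_v(p)=\Pr(|g_v(p)|\le3\delta\mid X_T).$$
Let $q_v=4\phi_v\delta+1/n$, and let $E_T$ be the event that
$$|g_v(Z_T)|\le3\delta\quad\text{and}\quad\pi_v(Z_T)\le q_v\qquad\text{for all }v\in T.$$
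Given $X_T$, the vector $Z_T$ and the functions $g_v^T$, $v\in T$, are mutually independent. Conditioning on $X_T$ and $Z_T$ shows that $\Pr(E_T)\le\prod_{v\in T}q_v$. Since $\sum_vq_v\le5\beta\delta$,
$$\sum_{|T|=t}\Pr(E_T)\le\frac{(5\beta\delta)^t}{t!}\le\Big(\frac{10e\beta}{\Gamma}\Big)^t\le2^{-25t}.\tag{8}$$

Now fix an outcome of the system and of the variables $X_T$ for which $\Delta=2\delta$. We show that some $E_T$ has probability at least $n^{-O(\Gamma^2)}$ over the normal variables. Together with (8), this proves (7).

By the minimality of $\Delta$, there is a $\delta$-stable $x$ with $N(x,\delta)>2t$. Choose $t$ disjoint pairs of vertices with $|g_v(x)|\le\delta$. From each pair put one vertex, chosen at random, into $T$. Define $z_v=0$ on $T$, $z_v=2x_v$ on the other members of the pairs, and $z_v=x_v$ elsewhere.

For $a\in\mathcal A$, the number $a\cdot(z-x)$ is a sum of $t$ independent symmetric terms of absolute value at most 2. By Hoeffding's inequality,
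$$\Pr(\|z-x\|>\delta)\le2(n+1)e^{-\delta^2/(8t)}=2(n+1)e^{-\delta/(4\Gamma)}<1.$$
Fix a choice with $\|z-x\|\le\delta$. Then $|\mathbf 1\cdot z-s|\le2\delta$, and $|g_v(z)|\le2\delta$ for all $v\in T$.

The vector $z$ is $(4\Gamma,2\delta)$-decisive in the system on $V\setminus T$. Indeed, if $|g_v(z)|>2\delta$, then $g_v(x)$ has the same sign and $|g_v(x)|>\delta$. So $v$ belongs to no pair, and $z_v=x_v$ has the value required by (1). Moreover, (6) gives $N(z,\rho)\le N(x,2\rho)\le4\Gamma\rho$ for $\rho\ge2\delta$.

For each $v\in T$ consider two measures on $[-1,1]^{V\setminus T}$. One is the point mass at the actual coefficient vector of $g_v^T$. The other is the conditional law of this vector given $X_T$. Let $\nu$ be the average of these $2t<n$ measures. By Lemma 8, with probability at least $n^{-O(\Gamma^2)}$ each of them gives mass at most $1/n$ to the set
$$\{a:|a\cdot(Z_T-z)|>\delta\}.$$
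For the point masses this implies $|g_v(Z_T)|\le3\delta$. For the conditional laws it implies
$$\pi_v(Z_T)\le\Pr(|g_v(z)|\le4\delta\mid X_T)+1/n\le q_v.$$
Here $z$ is treated as a fixed vector, and we use that condition 3 holds for every such vector. Thus $E_T$ occurs, as required. $\square$

We now return to graphs.

**Lemma 13.** *Let $\omega$ be $\sigma$-perturbed. Suppose that we are given non-random numbers $c_u$ and $K_v$ such that always $|\omega(v,u)-c_u|\le K_v$ for all $u,v\in V$, including $u=v$. Let $K$ be the average of the $K_v$. Then all locally optimal sets of size $s$ can be listed in expected time $n^{O((Kn/\sigma s)^2)}$.*

**Proof.** The hypothesis gives $\sigma\le2K_v$ and $|c_u|\le K_u$, and hence $\omega(u,v)\le K_u+K_v$. Put $r_v=K_v+K$. For a real $\lambda$ consider the system
$$g_v(z)=\frac1{r_v}\Big(\sum_u z_u(\omega(v,u)-c_u)-\lambda\Big).$$

Let $S$ be locally optimal, and put $d(v)=\sum_{u\in S}(\omega(v,u)-c_u)$. Exchanging $u\in S$ for $v\notin S$ changes the dispersion by $d(v)-d(u)-\omega(u,v)\le0$. Therefore
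$$d(v)-K_v\le\lambda^*:=\min_{u\in S}(d(u)+K_u)\qquad\text{for all }v\notin S.$$
Let $\lambda$ be $\lambda^*$ rounded down to a multiple of $K$. Then $d(u)-\lambda\ge-r_u$ on $S$ and $d(v)-\lambda\le r_v$ outside $S$. So the indicator vector of $S$ is 1-stable.

Since $|\lambda^*|\le(n+1)nK$, it suffices to run the algorithm for $O(n^2)$ fixed values of $\lambda$ and to test the sets obtained. This part of the argument uses no randomness.

By Lemma 12, it remains to show that each of these systems is $\beta$-spread with
$$\phi_v=\frac{24r_v}{\sigma s},\qquad\beta=\frac{48Kn}{\sigma s}.$$
Let $X_T$ consist of all $\xi_u$ and $f_{uu'}$ with $u,u'\notin T$. Conditions 1 and 2 are immediate.

For condition 3, fix $X_T$, $v\in T$, $\delta$ and $z$. If $\delta>s/2$, then $\phi_v\delta\ge1$. So we may assume that $\mathbf 1\cdot z\ge s/2$. Write
$$g_v(z)=-\frac{\lambda}{r_v}+\sum_{u\notin T}Y_u(\xi_v),\qquad Y_u(t)=\frac{z_u(f_{vu}(t,\xi_u)-c_u)}{r_v}.$$
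The $Y_u$ are independent nondecreasing functions with values in $[-2,2]$, and $\mathbf EY_u$ increases at rate at least $\sigma z_u/r_v$.

Move the arguments of the $Y_u$ from 0 to 1 in $M$ rounds. In round $l=0,\dots,M-1$, raise them from $l/M$ to $(l+1)/M$, one at a time. Let $R_{l,u}$ be the sum of all terms other than $Y_u$, including $-\lambda/r_v$, at the moment when $u$ is moved in round $l$. It is independent of $Y_u$.

Follow the value of the whole sum, truncated to $[-\delta-5,\delta+5]$. This value never decreases, and its total increase is at most $2\delta+10\le12\delta$. When $|R_{l,u}|<\delta+3$, it increases by exactly the increment of $Y_u$. Taking expectations,
$$12\delta\ge\sum_u\frac{\sigma z_u}{r_v}\cdot\frac1M\sum_l\Pr(|R_{l,u}|<\delta+3)=\sum_u\frac{\sigma z_u}{r_v}\Pr\big(|R_{\lfloor M\xi_v\rfloor,u}|<\delta+3\big).$$

Almost surely all the monotone functions $Y_u$ are continuous at $\xi_v$. Then $R_{\lfloor M\xi_v\rfloor,u}\to g_v(z)-Y_u(\xi_v)$ as $M\to\infty$. If $|g_v(z)|\le\delta$, this limit has absolute value at most $\delta+2$. Fatou's lemma now gives
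$$12\delta\ge\frac{\sigma s}{2r_v}\Pr(|g_v(z)|\le\delta),$$
which is condition 3. $\square$

The upper bounds follow.

**Proof of Theorem 1.** Apply Lemma 13 with $c_u=0$ and $K_v=K$. $\square$

**Proof of Theorem 2.** Choose a point $o$ whose average $\omega_0$-distance to $V$ is at most $\bar d$. Put $c_u=\omega_0(o,u)$ and $K_v=\omega_0(o,v)+2\sigma$. The triangle inequality gives the hypothesis of Lemma 13, with $K\le3\bar d$. $\square$

**Proof of the first part of Theorem 3.** Extend $A$ to a symmetric matrix with zero diagonal, and put $g_v(z)=(b_v+\sum_uA_{vu}z_u)/K$. Every local maximum is 1-stable for one of the $n+1$ values of $s$. With $X_T=(b_u)_{u\notin T}$ and $\phi_v=2K/(\sigma n)$, each of these systems is $(2K/\sigma)$-spread. Apply Lemmas 9 and 12. $\square$

## 4. Lower bounds

For a power $k$ of 4, let $H$ be the Sylvester–Hadamard matrix of order $k$ divided by $\sqrt k$. It is symmetric and orthogonal, with entries $\pm k^{-1/2}$. In this section $|\cdot|$ denotes the Euclidean norm.

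**Proof of the second part of Theorem 3.** Take classes $U_1,\dots,U_k,U_1',\dots,U_k'$ of a large even size $r$, so that $n=2kr$. Put $A_{uv}=H_{ij}$ for $u\in U_i$ and $v\in U'_j$, and $A_{uv}=0$ for all other pairs.

For a point $x$, let $m_i+r/2$ and $m'_i+r/2$ be its numbers of ones in $U_i$ and $U'_i$. Let the $\eta_v$ be independent and uniform on $[-r/2,r/2]$. Choose $b_v$ to be $\eta_v$ plus a constant, so that the gain from setting $x_v=1$ is $(Hm')_i+\eta_v$ on $U_i$ and $(Hm)_i+\eta_v$ on $U'_i$. Then $K=k^{-1/2}$ and $\sigma=1/(2k)$.

Fix an integer vector $m$ with all $|m_i|\le r/(4\sqrt k)$, and give the primed variables their best values in response to $m$. The resulting $m'$ satisfies $\mathbf Em'=Hm$ and $\mathbf E|m'-Hm|^2\le kr/4$. So, with probability at least $3/4$,
$$|Hm'-m|=|m'-Hm|\le\sqrt{kr}.$$

Suppose that this holds, and give the unprimed variables their best values in response to $m'$. The numbers of ones in the $U_i$ are independent binomial variables. Their success probabilities lie in $[1/5,4/5]$, and their means are within $\sqrt{kr}$ of $m_i+r/2$. By the local limit theorem, they all equal $m_i+r/2$ with probability $\Omega_k(r^{-k/2})$. In that case we have found a local maximum.

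There are $\Omega_k(r^k)$ choices of $m$, and different choices give different points. $\square$

**Proof of Theorem 4.** Let the given graph have vertices $1,\dots,p$, with $2\le k\le p$. By adding universal vertices, we make $k$ a power of 4 while increasing $k$ and $p$ by a factor of at most 4. It then suffices to obtain $\sigma=1/(40\sqrt k)$.

*Step 1: a function that detects cliques.* We use bump functions in the manner of [11]. With $t_+=\max(t,0)$, put
$$\Lambda(t)=(t+2)_+^2-2(t+1)_+^2+2(t-1)_+^2-(t-2)_+^2.$$
Then $0\le\Lambda\le2=\Lambda(0)$, and $\Lambda(t)=0$ for $|t|\ge2$. Let $R=4(p+2)$. For $\theta\in\mathbb R^k$ define
$$F(\theta)=\sum_i\sum_{u=1}^p\Lambda(R(\theta_i-u))+\sum_{i<j}\sum_{(u,v)}\Lambda(R(p\theta_i+\theta_j-pu-v)),$$
where $(u,v)$ ranges over ordered pairs of adjacent vertices. The terms of each inner sum have disjoint supports.

If $\theta$ lists a clique, then $F(\theta)=F^*:=k(k+1)$. Conversely, suppose that all inner sums are positive. Then each $\theta_i$ is within $2/R$ of a vertex $u_i$. For $i<j$, the integer $pu_i+u_j$ is within $1/2$ of $pu+v$ for some adjacent pair, so $(u_i,u_j)=(u,v)$. Hence $F\le F^*-2$ everywhere if there is no $k$-clique.

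Using $t_+^2=t^2-(-t)_+^2$ and repeating terms, write
$$F=P-\sum_{j=1}^J(\ell_j)_+^2,$$
where $P$ is a quadratic polynomial and the $\ell_j$ are affine. The number $J$ and all coefficients are integers of absolute value $p^{O(1)}$.

*Step 2: a quadratic program.* Let $\mu=1/(8k)$ and $\mu'=1/(4J)$. Take variables $x,x'\in[-\mu,\mu]^k$ and $x''\in[-\mu',\mu']^J$, and put $\theta=8k^2p\,x$. With $\varepsilon=p^{-C}$ and $\gamma=\mu'\varepsilon^2/2$, define
$$\Psi=\gamma P(\theta)-\frac{|x'-Hx|^2}{2\mu}-\sum_j\frac{\big(x''_j-\mu'(1+\varepsilon\ell_j(\theta))\big)^2}{2\mu'}.$$
For a large absolute constant $C$, we have $|\varepsilon\ell_j|\le1$ on the whole box. Maximizing over $x''$ then leaves
$$\gamma F(\theta)-\frac{|x'-Hx|^2}{2\mu}.$$
Every $\theta\in[1,p]^k$ is feasible together with $x'=Hx$. So $\max\Psi=\gamma F^*$ if there is a $k$-clique, and $\max\Psi\le\gamma(F^*-2)$ otherwise.

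Rename the variables $y_1,\dots,y_{2k+J}$, with ranges $|y_i|\le\mu_i$. Note that $\sum_i\mu_i=1/2$. Since $|Hx|=|x|$, we can write
$$\Psi(y)=\Psi(0)+q(y)-\sum_i\frac{y_i^2}{2\mu_i},\qquad q(y)=\sum_{i,j}q_{ij}y_iy_j+\sum_il_iy_i,$$
with $q_{ij}=q_{ji}$. At $\varepsilon=0$ we would have $q=x'\cdot Hx/\mu+\sum_jx''_j$, for which all $|q_{ij}|$ and $|l_i|$ are at most $4\sqrt k$. For large $C$ they are therefore at most $5\sqrt k$.

*Step 3: the graph.* Let $n$ be a multiple of $8kJ$. For each $i$ take two classes $V_i^{+}$ and $V_i^{-}$ of size $\mu_in$. For $u\in V_i^\alpha$ and $v\in V_j^{\alpha'}$, where $\alpha,\alpha'$ are signs, join $u$ and $v$ with probability
$$\frac12+\frac\sigma2\big(\alpha\alpha'q_{ij}+\alpha l_i+\alpha'l_j\big)+\sigma(\xi_u+\xi_v).$$
These numbers lie in $[0,1]$, and the graph is $\sigma$-perturbed. Sampling with $O(\log n)$ bits of precision changes its distribution by $O(1/n)$.

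For a set $S$ of size $n/2$, put
$$m_i^\pm=|S\cap V_i^\pm|/n,\qquad y_i=m_i^+-m_i^-,\qquad t_i=m_i^++m_i^-.$$
By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$ all such sets satisfy
$$\frac{\mathrm{disp}(S)}{n^2}=\frac1{16}+\frac\sigma4q(y)+\frac\sigma{2n}\sum_{v\in S}\xi_v+O(n^{-1/2}).$$
For given $m_i^\pm$, the sum of the $\xi_v$ is largest when $S$ takes the largest values in each class. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each class. With probability $1-O(1/n)$, for all choices of the $m_i^\pm$, the largest value of $\frac1n\sum_{v\in S}\xi_v$ is within $p^{O(1)}\sqrt{(\ln n)/n}$ of
$$\sum_{i,\pm}\Big(m_i^\pm-\frac{(m_i^\pm)^2}{2\mu_i}\Big)=\frac12-\sum_i\frac{y_i^2+t_i^2}{4\mu_i}.$$

Since $\sum_i t_i=\sum_i\mu_i=1/2$, we have $\sum_i t_i^2/\mu_i\ge1/2$, with equality when $t_i=\mu_i$. This choice of the $t_i$ is compatible with every $y$ in the box, up to rounding by $O(1/n)$. Therefore
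$$\max_{|S|=n/2}\frac{\mathrm{disp}(S)}{n^2}=\frac1{16}+\frac\sigma4\Big(\frac34-\Psi(0)+\max\Psi\Big)\pm p^{O(1)}\sqrt{\frac{\ln n}{n}}.$$
The main terms in the two cases differ by at least $\sigma\gamma/2=p^{-O(1)}$. For a sufficiently large $n=p^{O(1)}$, the optimum thus decides whether there is a $k$-clique, with error probability $O(1/n)$. $\square$

Finally, we justify the remark about noise on the edges. Dispersion with $s=p/2$ in unweighted graphs on $p$ vertices is NP-hard. Replace every vertex by a clique of size $r=p^4$ and every edge by a complete bipartite graph, and ask for half of the $n=pr$ vertices. The objective is convex along exchanges between two classes. Hence some optimal set is a union of classes (compare [9, Lemma 6]), and the optimum is $r^2$ times the original optimum plus a known constant.

Now flip every pair independently with a fixed probability $\sigma<1/2$. With high probability, the dispersion of every set $S$ of size $n/2$ becomes
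$$(1-2\sigma)\,\mathrm{disp}(S)+\sigma\binom{n/2}{2}+O(n^{3/2}).$$
Since $n^{3/2}=o(r^2)$, the original optimum can still be read off. With this kind of noise the problem therefore remains NP-hard under randomized reductions.

## References

[1] A. Abboud, V. Cohen-Addad, E. Lee, P. Manurangsi, Improved approximation algorithms and lower bounds for search-diversification problems, arXiv:2203.01857, 2022.

[2] O. Angel, S. Bubeck, Y. Peres, F. Wei, Local max-cut in smoothed polynomial time, Proc. STOC, 2017.

[3] S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, J. Comput. System Sci. 58 (1999) 193–210.

[4] M.-F. Balcan, A. Broder, T. Zhang, Margin based active learning, Proc. COLT, 2007.

[5] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[6] I. Bender, R. Krauthgamer, Optimal sample complexity for Max-Cut, arXiv:2611.03205, 2026.

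[7] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, Proc. STOC, 2010.

[8] Y. Bilu, A. Daniely, N. Linial, M. Saks, On the practically interesting instances of MAXCUT, Proc. STACS, 2013; arXiv:1205.4893.

[9] A. Czygrinow, Maximum dispersion problem in dense graphs, Oper. Res. Lett. 27 (2000) 223–227.

[10] A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999) 175–220.

[11] V. Froese, M. Grillo, C. Hertrich, M. Stargalla, Parameterized hardness of zonotope containment and neural network verification, preprint, 2025.

[12] R. Hassin, S. Rubinstein, A. Tamir, Approximation algorithms for maximum dispersion, Oper. Res. Lett. 21 (1997) 133–137.

[13] M. Karpinski, W. Schudy, Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems, Proc. STOC, 2009.

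[14] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[15] N. Littlestone, M. Warmuth, Relating data compression and learnability, manuscript, 1986.

[16] C. Mathieu, W. Schudy, Yet another algorithm for dense max cut: go greedy, Proc. SODA, 2008.

[17] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, J. Comput. System Sci. 37 (1988) 130–143.

[18] H. Röglin, S.-H. Teng, Smoothed analysis of multiobjective optimization, Proc. FOCS, 2009.

[19] D. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[20] L. Trevisan, M. Tulsiani, S. Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, Proc. CCC, 2009.
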